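\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title[Singularity degree and the rate of the APM]{Singularity degree and the exact worst-case rate of alternating projections for products of second-order cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the alternating projection method for an affine subspace and a finite product of second-order cones with nonempty intersection. Singularity degree $d\ge1$ guarantees the rate $O(k^{-1/(2^{d+1}-2)})$. We determine how far the true worst-case rate $\Theta(k^{-\rho})$ can be from this estimate when the number of cones is unrestricted. The possible exponents $\rho$ are exactly the rationals in $[1/6,1/2]$ for $d=2$, and exactly the rationals in $[1/(2^{d+1}-2),1/2)$ for $d\ge3$. The same holds for positive semidefinite cones of unrestricted order. Ochiai, Sekiguchi and Waki asked for which affine subspaces the estimate is tight. For products of second-order cones we give a necessary and sufficient condition if $d\le2$, if there are at most two cones, or if no block vanishes on the whole intersection. For every $d\ge3$ the condition is not necessary in general, and deciding tightness is at least as hard as solving simple stochastic games.
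\end{abstract}

\maketitle

\section{Introduction and summary}

Let $H$ be an affine subspace and $K$ a closed convex cone in a Euclidean space, with $H\cap K\neq\emptyset$. From $u_0\in H$, the alternating projection method (APM) generates the points $u_{k+1}=P_H(P_K(u_k))$, which converge to some $u_\infty\in H\cap K$. Their speed is usually estimated through an error bound
\begin{equation}\label{eq:holder}
\dist(u,H\cap K)\le c\,\dist(u,K)^\gamma
\end{equation}
on bounded subsets of $H$. This bound gives linear convergence if $\gamma=1$ and the rate $O(k^{-\gamma/(2-2\gamma)})$ if $\gamma<1$; see \cite[Proposition 4.2]{BLY} and \cite[Theorem 2.2]{DLW}.

For the positive semidefinite cone, Sturm \cite{Sturm} proved \eqref{eq:holder} with $\gamma=2^{-d}$. Here $d$ is the \emph{singularity degree}, the least number of steps needed by facial reduction. The result extends to symmetric cones, and hence to products of second-order cones \cite{Lourenco}. For $d\ge1$ one obtains, as in \cite{DLW},
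\begin{equation}\label{eq:sd}
\|u_k-u_\infty\|=O\bigl(k^{-1/(2^{d+1}-2)}\bigr).
\end{equation}
An example in \cite{Sturm} shows that the exponent $2^{-d}$ cannot be improved for all instances at once. The relation between singularity degree and actual errors in semidefinite programming is studied further in \cite{SWW,Pataki}.

Less is known about \eqref{eq:sd} for an individual pair $(H,K)$. Ochiai, Sekiguchi and Waki \cite{OSW} found the exact rates for one second-order cone. For two cones they gave two examples with $d=2$, whose slowest sequences have the rates $\Theta(k^{-1/6})$ and $\Theta(k^{-1/2})$. They left open the problem of characterizing the subspaces $H$ for which \eqref{eq:sd} is tight. In \cite{OSW2} they found the same two rates for $3\times3$ positive semidefinite matrices, and proved tightness for $3$-planes that meet this cone in one point with $d=2$.

\subsection*{Purpose and contributions}
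We determine what the singularity degree does and does not imply about the rate. We say that the \emph{worst-case rate} of $(H,K)$ is $\Theta(k^{-\rho})$ if every APM sequence has error $O(k^{-\rho})$ and some APM sequence has error $\Theta(k^{-\rho})$. We call \eqref{eq:sd} \emph{tight} if $\rho=1/(2^{d+1}-2)$. Let $K$ be a product of $r$ second-order cones.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{All possible rates} (Theorem~\ref{thm:range}). As $H$, $K$ and $r$ vary, exactly the following worst-case rates occur.
\[
\begin{array}{c|l}
d=0&\text{linear}\\
d=1&\text{linear, or }\Theta(k^{-1/2})\\
d=2&\Theta(k^{-\rho}),\quad \rho\in\mathbb{Q},\ \ 1/6\le\rho\le1/2\\
d\ge3&\Theta(k^{-\rho}),\quad \rho\in\mathbb{Q},\ \ 1/(2^{d+1}-2)\le\rho<1/2
\end{array}
\]
Thus the two examples of \cite{OSW} are the endpoints of an interval in which every rational exponent occurs. The rate $k^{-1/2}$ of their second example can be approached for every $d\ge3$, but is never attained. The same table holds for positive semidefinite cones.

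\item \emph{A criterion for tightness} (Theorem~\ref{thm:criterion}). We give a sufficient condition for tightness in terms of tangent directions. It is also necessary if $d\le2$, if $r\le2$, or if no block vanishes on all of $H\cap K$. This answers the question of \cite{OSW} for two cones, where for $d=2$ the condition involves only linear algebra (Corollary~\ref{cor:two}).

\item \emph{Hardness of the remaining case} (Theorem~\ref{thm:hard}). For each $d\ge3$, deciding tightness is at least as hard as deciding whether a simple stochastic game has value at most $1/2$. This is so even if $d$ is given and $H\cap K$ is a known single point. The game problem lies in $\mathrm{NP}\cap\mathrm{coNP}$ \cite{Condon}, and we know of no polynomial-time algorithm for it.
\end{enumerate}

Several ingredients come from earlier work. Chains of quadratic inequalities appear in Sturm's example. Representing weighted geometric means by three-dimensional cones is standard; see \cite{Wang} and its references. The encoding of stochastic games by $2\times2$ matrix inequalities is due to Allamigeon, Gaubert and Skomra \cite{AGS}; see also \cite{BLS}. Those papers encode the outcome of a game in feasibility. Here feasibility is trivial and the singularity degree is fixed, while the value of the game appears in the convergence exponent. The error bound in Section~\ref{sec:case1} follows the idea of Wang and Pang \cite{WP} for convex quadratic inequalities. The proof of Proposition~\ref{prop:lower}(3) uses parabolic curves, as in the theory of second-order optimality conditions \cite{BS}.

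\subsection*{Future work}
We give no criterion for tightness that covers all instances with $d\ge3$, $r\ge3$ and a vanishing block. By (iii), such a criterion must be able to decide simple stochastic games. It would be interesting to know whether, conversely, tightness can be decided efficiently with oracles for these games and for facial reduction.

\subsection*{Organization}
Section~\ref{sec:pre} fixes notation and states auxiliary lemmas, whose proofs are in Appendices~\ref{app:A} and~\ref{app:B}. Section~\ref{sec:main} states the main theorems and proves the lower bounds and the criterion. Section~\ref{sec:ex} constructs the examples that complete the proofs. Appendix~\ref{app:C} treats the positive semidefinite cone.

\section{Preliminary}\label{sec:pre}

\subsection{Notation and symbols}
Let $\mathcal{K}_n=\{(x_0;\bar x)\in\R^n:\|\bar x\|\le x_0\}$, and put $\hat x=(x_0;-\bar x)$. Given a unit vector $e$ on the boundary of $\mathcal{K}_n$, each $x\in\R^n$ has an orthogonal decomposition $x=we+\ell\hat e+Y$, and
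\begin{equation}\label{eq:coord}
x\in\mathcal{K}_n\iff w\ge0,\quad \ell\ge0,\quad \|Y\|^2\le2w\ell.
\end{equation}

Except where the positive semidefinite cone is named, $K=K^1\times\dots\times K^r$ is a product of such cones. We always assume $H\cap K\ne\emptyset$. Superscripts denote blocks. The letter $c$ denotes positive constants that may depend on the instance and change from line to line.

Fix a point $z$ in the relative interior $\ri(H\cap K)$ and put $L=H-z$. Define
\[
\cB=\{i: z^i\text{ is a nonzero boundary point of }K^i\},\qquad \cZ=\{i:z^i=0\}.
\]
The minimal face $F_*$ of $K$ containing $H\cap K$ has the factor $\R_+z^i$ for $i\in\cB$, the factor $\{0\}$ for $i\in\cZ$, and the factor $K^i$ otherwise. In particular, $\cZ$ indexes the blocks that vanish on all of $H\cap K$.

For $i\in\cB$, let $\ell_i(x)$ and $Y_ix$ be the components $\ell$ and $Y$ of $x^i$ with respect to $e=z^i/\|z^i\|$. Put
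\begin{gather*}
\pi x=\bigl((\ell_i(x))_{i\in\cB};(x^i)_{i\in\cZ}\bigr),\qquad
\sigma(x)=\bigl((\|Y_ix\|^2/\|z^i\|)_{i\in\cB};0\bigr),\\
P=\R_+^{\cB}\times\prod_{i\in\cZ}K^i .
\end{gather*}
The cone $P$ is self-dual, $\pi K=P$, and $K\cap\ker\pi=F_*$. Finally, let
\[
L_*=L\cap\spn F_*=\{x\in L:\pi x=0,\ Y_ix=0\ (i\in\cB)\},
\]
and for $x\in L$ define the residual and the error by
\[
f(x)=\dist(z+x,K),\qquad \delta(x)=\dist(x,L_*).
\]

\begin{lemma}\label{lem:res}
For all sufficiently small $x\in L$,
\begin{gather}
\dist(\pi x,P)\le f(x)\le\dist(\pi x-\sigma(x),P),\label{eq:res}\\
\|Y_ix\|^2\le c\,(|\ell_i(x)|+f(x))\qquad(i\in\cB).\label{eq:Y}
\end{gather}
\end{lemma}

\subsection{Facial reduction and the singularity degree}
Let $F\supseteq F_*$ be a face of $K$, with dual cone $F^*$. Let $H^\perp$ be the set of vectors orthogonal to every point of $H$. We call the elements $y$ of $F^*\cap H^\perp$ \emph{certificates} for $F$. A step of facial reduction replaces $F$ by $F\cap y^\perp$. The singularity degree $d$ is the least number of steps leading from $K$ to $F_*$.

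A certificate in $\ri(F^*\cap H^\perp)$ produces the smallest possible face,
\[
\Phi(F)=F\cap(F^*\cap H^\perp)^\perp .
\]
Put $F_0=K$, $F_{j+1}=\Phi(F_j)$ and $L_j=L\cap\spn F_j$. Since $\Phi$ preserves inclusions, $d$ is the least $j$ with $F_j=F_*$. We use the following standard facts. The last is the error bound of \cite{Sturm,Lourenco} in the form that we need.

\begin{lemma}\label{lem:fr}
Let $F\supseteq F_*$ be a face of $K$.
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item\label{F1} A linear functional that is nonnegative on $F$ and zero on $H\cap\spn F$ vanishes on $\Phi(F)$.
\item\label{F2} $\Phi(F)=F_*$ if and only if $\pi(L\cap\spn F)\cap P=\{0\}$.
\item\label{F3} $\dist(x,L_j)\le c\,f(x)^{2^{-\min\{j,r\}}}$ for all sufficiently small $x\in L$.
\end{enumerate}
\end{lemma}

\subsection{Lemma for the worst-case rate}
The next lemma translates statements about error bounds into statements about individual APM sequences.

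\begin{lemma}\label{lem:rate}
There is a largest $\gamma\in(0,1]$ such that $\delta(x)=O(f(x)^\gamma)$ as $x\to0$ in $L$. It has the following properties.
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item\label{R1} It is rational, and it is the largest exponent in $(0,1]$ for which \eqref{eq:holder} holds on every bounded subset of $H$.
\item\label{R2} If $L\ne L_*$, there are nonzero $x_n\in L\cap L_*^\perp$ with $x_n\to0$ and $f(x_n)=O(\|x_n\|^{1/\gamma})$.
\item\label{R3} If $\gamma=1$, every APM sequence converges at least linearly. If $\gamma<1$, the worst-case rate is $\Theta(k^{-\gamma/(2-2\gamma)})$.
\end{enumerate}
\end{lemma}

From now on, $\gamma$ denotes this number. By \ref{F3},
\begin{equation}\label{eq:sturm}
\gamma\ge2^{-\min\{d,r\}}.
\end{equation}
By \ref{R3}, the estimate \eqref{eq:sd} is tight if and only if $\gamma=2^{-d}$.

\section{Singularity degree and the convergence rate}\label{sec:main}

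By \ref{R3}, the first theorem is equivalent to the table in the introduction.

\begin{theorem}\label{thm:range}
A pair $(d,\gamma)$ occurs for some affine subspace and some finite product of second-order cones if and only if $\gamma$ is rational and one of the following holds:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $d=0$ and $\gamma=1$;
\item $d=1$ and $\gamma\in\{1/2,1\}$;
\item $d=2$ and $1/4\le\gamma\le1/2$;
\item $d\ge3$ and $2^{-d}\le\gamma<1/2$.
\end{enumerate}
Each of these pairs occurs for a product of copies of $\mathcal{K}_3$. Exactly the same pairs occur when $K$ ranges over the positive semidefinite cones of all orders.
\end{theorem}

To state the criterion, define convex cones $T_1\supseteq T_2\supseteq\dots\supseteq L_*$ by
\begin{align*}
T_1&=\{x\in L:\pi x\in P\},\\
T_{j+1}&=\{x\in T_j: Y_ix=0\text{ for every }i\in\cB\text{ such that }\ell_i\text{ vanishes on }T_j\}.
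\end{align*}
The cone $T_1$ consists of the directions of $H$ that lie in the tangent cone of $K$ at $z$.

\begin{theorem}\label{thm:criterion}
Let $d\ge1$. If $T_d\ne L_*$, then \eqref{eq:sd} is tight. The converse holds in each of the following cases:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $\cZ=\emptyset$;
\item $d\le2$;
\item $r\le2$.
\end{enumerate}
In case \textup{(1)}, $\gamma=2^{1-d}$ whenever \eqref{eq:sd} is not tight.
\end{theorem}

The definition of the games in the next theorem is recalled in Section~\ref{sec:game}.

\begin{theorem}\label{thm:hard}
Let a stopping simple stochastic game with value $\beta$ and an integer $d\ge2$ be given. In time polynomial in $d$ and the size of the game, one can construct a rational affine subspace $H$, a product $K$ of copies of $\mathcal{K}_3$, and a point $z$ such that $H\cap K=\{z\}$, the singularity degree is $d$, and
\[
\gamma=\begin{cases}(3+2\beta)/12&(d=2),\\ 2^{-d}\max\{1,\beta+1/2\}&(d\ge3).\end{cases}
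\]
Hence, for $d\ge3$, the estimate \eqref{eq:sd} is tight if and only if $\beta\le1/2$. If $d\ge3$ and $0<\beta\le1/2$, it is tight although $T_d=L_*$.
\end{theorem}

\subsection{Lower bounds on the worst-case error}

\begin{proposition}\label{prop:lower}
The following hold.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item If $T_m\ne L_*$, then $\gamma\le2^{-m}$.
\item If $T_1=L_*$, then $d\le1$ and $\gamma=1$.
\item If $d\ge3$, then $\gamma<1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Choose $x_m\in T_m\setminus L_*$, and $x_j\in\ri T_j$ for $j<m$. Each $\ell_i$ is nonnegative on $T_j$. So for $j<m$, either $\ell_i(x_j)>0$, or $\ell_i$ vanishes on $T_j$ and then $Y_ix_{j+1}=0$. Hence there is $\kappa>0$ with
\[
\kappa\,\pi x_j-m\,\sigma(x_{j+1})\in P\qquad(1\le j<m).
\]
For $\tau>0$ put $t_m=\tau$, $t_j=\kappa t_{j+1}^2$ for $j<m$, and $x(\tau)=\sum_jt_jx_j$. Then
\begin{multline*}
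\pi x(\tau)-\sigma(x(\tau))+mt_1^2\sigma(x_1)
=t_m\pi x_m+\sum_{j<m}t_{j+1}^2\bigl(\kappa\,\pi x_j-m\,\sigma(x_{j+1})\bigr)\\
+\Bigl(m\sum_{j\le m}t_j^2\sigma(x_j)-\sigma(x(\tau))\Bigr).
\end{multline*}
Every term on the right lies in $P$, the last by the Cauchy--Schwarz inequality. So \eqref{eq:res} gives $f(x(\tau))=O(t_1^2)=O(\tau^{2^m})$ as $\tau\to0$. On the other hand, $\delta(x(\tau))=\tau\delta(x_m)+O(\tau^2)$ with $\delta(x_m)>0$. Therefore $\gamma\le2^{-m}$.

(2) We have $\pi L\cap P=\pi T_1=\{0\}$, so $d\le1$ by \ref{F2}. Moreover $\pi x\notin P$ for every nonzero $x\in L\cap L_*^\perp$. By compactness, $\delta(x)\le c\dist(\pi x,P)$ on $L$. Now \eqref{eq:res} gives $\gamma=1$.

(3) Since $\Phi(F_1)\ne F_*$, \ref{F2} provides $x\in L_1$ with $\pi x\in P\setminus\{0\}$. In particular $\delta(x)>0$. We claim that
\begin{equation}\label{eq:orth}
\langle\eta,\sigma(x)\rangle=0\qquad\text{for all }\eta\in P\cap(\pi L)^\perp.
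\end{equation}
Indeed, $\pi^T\eta$ is a certificate for $K$. If $\eta_i>0$ for some $i\in\cB$, then $\ell_i$ vanishes on $F_1$. By \eqref{eq:coord} so does $Y_i$, and hence $Y_ix=0$. This proves \eqref{eq:orth}.

The dual cone of $P\cap(\pi L)^\perp$ is the closure of $P+\pi L$, and it contains $-\sigma(x)$ by \eqref{eq:orth}. So for each $\eps>0$ there is $h\in L$ with $\dist(\pi h-\sigma(x),P)\le\eps$. Since $\tau\pi x\in P$, \eqref{eq:res} gives
\[
f(\tau x+\tau^2h)\le\eps\tau^2+O(\tau^3),\qquad \delta(\tau x+\tau^2h)=\tau\delta(x)+O(\tau^2).
\]
As $\eps$ is arbitrary and $x$ is fixed, the estimate $\delta=O(f^{1/2})$ fails. Therefore $\gamma<1/2$.
\end{proof}

Parts (1) and (2) show that $\gamma>1/2$ forces $\gamma=1$ and $d\le1$. Together with part (3), \eqref{eq:sturm} and \ref{R1}, this proves the ``only if'' part of Theorem~\ref{thm:range}. Part (1) and \eqref{eq:sturm} also prove the first assertion of Theorem~\ref{thm:criterion}. We now prove its converse in the three cases.

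\subsection{Case 1: $\cZ=\emptyset$}\label{sec:case1}
Here the cones $T_j$ are polyhedral. We claim that, for small $x\in L$,
\begin{equation}\label{eq:Tj}
\dist(x,T_j)\le c\,f(x)^{2^{1-j}}.
\end{equation}
Recall Hoffman's bound \cite{Hoffman}: the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. With \eqref{eq:res}, it gives \eqref{eq:Tj} for $j=1$. Suppose that \eqref{eq:Tj} holds for $j$ and that $\ell_i$ vanishes on $T_j$. Then $|\ell_i(x)|\le cf(x)^{2^{1-j}}$, so $\|Y_ix\|\le cf(x)^{2^{-j}}$ by \eqref{eq:Y}. Hoffman's bound now gives \eqref{eq:Tj} for $j+1$. In particular, $T_d=L_*$ implies $\gamma\ge2^{1-d}$.

It remains to show that always $\gamma\le2^{1-d}$. This is trivial for $d=1$, so let $d\ge2$. Put $D_j=L_{j-1}\cap T_1$. We show by induction that $D_j\subseteq T_j$, starting from $D_1=T_1$. Suppose that $\ell_i$ vanishes on $T_j$, and hence on $D_j$. By Farkas' lemma, some nonnegative combination of the functionals $\ell_{i'}$, $i'\in\cB$, with positive coefficient at $i$, vanishes on $L_{j-1}$. By \ref{F1}, $\ell_i$ vanishes on $F_j$, so $Y_i$ vanishes on $L_j$. Thus $D_{j+1}\subseteq T_{j+1}$.

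Since $\Phi(F_{d-2})\ne F_*$, \ref{F2} shows that $\pi D_{d-1}\neq\{0\}$. Hence $T_{d-1}\ne L_*$, and $\gamma\le2^{1-d}$ by Proposition~\ref{prop:lower}(1).

\subsection{Case 2: $d\le2$}
For $d=1$, use Proposition~\ref{prop:lower}(2). Let $d=2$. By \ref{F2}, $\pi L_1\cap P=\{0\}$, so $\|\pi x'\|\le c\dist(\pi x',P)$ for $x'\in L_1$. Apply this to the projection $x'$ of a small $x\in L$ onto $L_1$. With \ref{F3} and \eqref{eq:res}, we get
\begin{equation}\label{eq:d2}
\dist(x,L_1)+\|\pi x\|\le c\,f(x)^{1/2}.
\end{equation}

Suppose that $\gamma=1/4$. Take $x_n$ from \ref{R2} and put $\tau_n=\|x_n\|$. Then $f(x_n)=O(\tau_n^4)$ and $\pi x_n=O(\tau_n^2)$. Along a subsequence,
\[
x_n/\tau_n\to x\in L\setminus L_*,\qquad \pi x_n/\tau_n^2\to\pi h\quad\text{for some }h\in L.
\]
We have $\pi x=0$, and $\pi h\in P$ by \eqref{eq:res}. So $x,h\in T_1$. Dividing \eqref{eq:Y} by $\tau_n^2$ gives $\|Y_ix\|^2\le c\,\ell_i(h)$ for all $i\in\cB$. Hence $x\in T_2\setminus L_*$.

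\subsection{Case 3: $r\le2$}
If $d\le2$, Case 2 applies. If $d\ge3$, then $\gamma\ge1/4>2^{-d}$ by \eqref{eq:sturm}, so \eqref{eq:sd} is not tight. This completes the proof of Theorem~\ref{thm:criterion}.

In the setting of the examples of \cite{OSW}, the criterion takes the following form.

\begin{corollary}\label{cor:two}
Let $r=d=2$. The worst-case rate is $\Theta(k^{-1/6})$ if, possibly after exchanging the two blocks, all of the following hold:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $z^1$ and $z^2$ are nonzero boundary points;
\item $(\hat z^1;0)$ is orthogonal to $L$, and $(0;\hat z^2)$ is not;
\item some $x\in L$ satisfies $x^1\in\R z^1$ and $x^2\notin\R z^2$.
\end{enumerate}
Otherwise the worst-case rate is $\Theta(k^{-1/2})$.
\end{corollary}

\begin{proof}
Under (a) and (b), $T_2=\{x\in L:\ell_2(x)\ge0,\ Y_1x=0\}$. By (c), $x$ or $-x$ lies in $T_2\setminus L_*$, so $\gamma=1/4$.

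Since $d=2$ implies $\gamma\le1/2$, it remains to derive (a)--(c) from $\gamma<1/2$. Let $x$ be a cluster point of $x_n/\|x_n\|$, with $x_n$ from \ref{R2}. By \eqref{eq:d2}, $x\in L_1$ and $\pi x=0$. As $x\notin L_*$, we may assume that $2\in\cB$ and $Y_2x\ne0$. Hence $F_1^2=K^2$, and by \ref{F1} the functional $\ell_2$ does not vanish on $L$. Moreover $F_1=K\cap y^\perp$ for a certificate $y=(y^1;0)$ with $y^1\in K^1\setminus\{0\}$. In particular $z^1$ is not an interior point.

If $z^1=0$, then every $h\in T_1$ has $h^1\in K^1\cap(y^1)^\perp$, so $T_1\subseteq L_1$. Two applications of \ref{F2} give $\pi T_1=\{0\}$ and then $d\le1$, a contradiction. So $1\in\cB$, the vector $y^1$ is a positive multiple of $\hat z^1$, and $x^1\in\spn F_1^1=\R z^1$.
\end{proof}

Example 1 of \cite{OSW} satisfies (a)--(c). Example 2 of \cite{OSW}, with $z$ in the relative interior of the intersection, satisfies (a) and (b) but not (c).

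\section{Examples with prescribed singularity degree and rate}\label{sec:ex}

For affine functions $\phi,\psi,\chi$ of a parameter vector $t$, we write $[\phi,\psi,\chi]$ for the constraint
\[
\begin{bmatrix}\phi&\chi\\ \chi&\psi\end{bmatrix}\succeq0,
\qquad\text{that is,}\qquad(\phi+\psi;\phi-\psi;2\chi)\in\mathcal{K}_3 .
\]
This correspondence multiplies the Frobenius norm by $\sqrt2$, so we identify the two cones. A list of such constraints defines a pair $(H,K)$, where $H$ is the image of the parameter space.

In the examples below, every parameter occurs as an off-diagonal entry and $t=0$ is the only solution. Thus $L_*=\{0\}$, and $\delta$ is comparable to $\|t\|$. The blocks in $\cB$ are those of the form $[\phi,1,\chi]$. For them, $\ell_i$ and $Y_i$ are proportional to $\phi$ and $\chi$. All other blocks are in $\cZ$.

Call $t$ an \emph{$\eps$-solution} if all the matrices become positive semidefinite after adding $\eps I$. The least such $\eps\ge0$ is comparable to $f$. So to prove $\gamma=\gamma_0$, it suffices to show for $0<\eps\le1$ that all $\eps$-solutions satisfy $\|t\|\le c\,\eps^{\gamma_0}$ and that some satisfy $\|t\|\ge\eps^{\gamma_0}$. By \ref{F1}, each constraint $[\phi,\psi,\chi]$ obeys the rule
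\begin{equation}\label{eq:rule}
\phi=0\text{ on }H\cap\spn F_j\quad\Longrightarrow\quad\chi=0\text{ on }H\cap\spn F_{j+1}.
\end{equation}

\subsection{Constraints associated with a game}\label{sec:game}
A \emph{simple stochastic game} \cite{Condon} is a finite directed graph with a start vertex $o$ and two sinks, called win and lose. Every vertex $v$ that is not a sink has two successors $v',v''$, and is an average, max or min vertex. Selecting one successor at each max and min vertex, and tossing a fair coin at each average vertex, defines a Markov chain. The game is \emph{stopping} if every such chain reaches a sink with probability one from every vertex.

For a stopping game there is a unique function $\val$ from the vertices to $[0,1]$ with $\val(\mathrm{win})=1$ and $\val(\mathrm{lose})=0$ such that $\val(v)$ is the average, maximum or minimum of $\val(v')$ and $\val(v'')$, according to the type of $v$. The \emph{value} of the game is $\val(o)$. Deciding whether a general simple stochastic game has value greater than $1/2$ reduces in polynomial time to the stopping case. See \cite{Condon} for these facts.

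For example, let $W_n$ be the simple random walk on $\{0,\dots,n\}$ with $\mathrm{win}=0$ and $\mathrm{lose}=n$. It is a stopping game with $\val(j)=1-j/n$.

Given a stopping game and a parameter $a$, called the \emph{input}, put $s_{\mathrm{win}}=0$ and $s_{\mathrm{lose}}=a$. For each other vertex $v$, introduce a parameter $s_v$ and the constraints
\begin{equation}\label{eq:game}
\begin{cases}
[s_{v'},s_{v''},s_v]&\text{if $v$ is an average vertex},\\
[s_{v'},s_{v'},s_v]\text{ and }[s_{v''},s_{v''},s_v]&\text{if $v$ is a max vertex},\\
[s_{v'}+s_{v''},s_{v'}+s_{v''},s_v]&\text{if $v$ is a min vertex}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:game}
For $\eps>0$ put $h_v=\max\{|a|,\eps\}^{1-\val(v)}\eps^{\val(v)}$.
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item\label{G1} Every $\eps$-solution of \eqref{eq:game} satisfies $|s_v|\le c\,h_v$, where $c$ depends only on the game.
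\item\label{G2} If $a\ge\eps$, setting $s_v=h_v$ at all vertices other than the sinks gives an $\eps$-solution.
\item\label{G3} An exact solution has $s_v=0$ whenever $a=0$ or $\val(v)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $h_v$ is a nonincreasing function of $\val(v)$. At an average, max or min vertex, it is therefore the geometric mean, the minimum or the maximum of $h_{v'}$ and $h_{v''}$, respectively. This gives \ref{G2}, because there $s_v\ge0$ and $h_v\le s_v+\eps$ at all vertices, including the sinks.

For \ref{G1}, put $g_v=\max\{|s_v|,\eps\}$. At the three types of vertices, the constraints give respectively
\[
g_v\le3\sqrt{g_{v'}g_{v''}},\qquad g_v\le3\min\{g_{v'},g_{v''}\},\qquad g_v\le3\max\{g_{v'},g_{v''}\}.
\]
At each max vertex select a successor with the smaller $h$. At each min vertex select a successor with the larger $g$. Put $\omega_v=\log(g_v/h_v)$. In the resulting Markov chain, $\omega_v$ is at most $\log3$ plus the expected value of $\omega$ after one step, and $\omega=0$ at the sinks. Hence $\omega_v$ is at most $\log3$ times the expected absorption time. This time is finite since the game is stopping, and there are only finitely many selections. This proves \ref{G1}. Letting $\eps\to0$ in \ref{G1} gives \ref{G3}.
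\end{proof}

\subsection{Example 1: exponents between $2^{-d}$ and $2^{1-d}$}
Take integers $1\le p<m$ and a stopping game with $\val(o)<1$. Put $a_0=b_0=0$. The instance consists of \eqref{eq:game} with input $a_p$, together with
\begin{equation}\label{eq:ex1}
[a_{j-1},1,a_j]\ \ (1\le j\le p),\qquad
[b_{j-1},1,b_j]\ \ (1\le j\le m),\qquad
[s_o,s_o,b_1].
\end{equation}
By \ref{G3}, the only solution is zero. The chain $b_1,\dots,b_m$ alone has exponent $2^{-m}$. The last constraint lets the game reduce the size of $b_1$ without changing the singularity degree.

\begin{proposition}\label{prop:ex1}
This instance has $d=m$ and $\gamma=2^{1-m}\theta$, where
\[
\theta=\max\bigl\{1/2,\ 2^{-p}+(1-2^{-p})\val(o)\bigr\}.
\]
\end{proposition}

\begin{proof}
Let $0<\eps\le1$. For an $\eps$-solution, \eqref{eq:ex1} and \ref{G1} give successively
\[
|a_j|\le c\,\eps^{2^{-j}},\qquad
|s_v|\le c\,\eps^{2^{-p}+(1-2^{-p})\val(v)},\qquad
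|b_j|\le c\,\eps^{2^{1-j}\theta}.
\]
For $b_1$ we used both $b_1^2\le\eps(1+\eps)$ and $|b_1|\le s_o+\eps$. Conversely, setting each parameter equal to the displayed power of $\eps$ gives an $\eps$-solution, by \ref{G2}. Since $p\le m-1$ and $\theta<1$, the smallest exponent is that of $b_m$. Thus $\gamma=2^{1-m}\theta$.

As $\gamma<2^{1-m}$, \eqref{eq:sturm} gives $d\ge m$. By \eqref{eq:rule}, the parameters $a_1,\dots,a_p$ and $b_1,\dots,b_{m-1}$ vanish on $L_{m-1}$. If $x\in L_{m-1}$ and $\pi x\in P$, then \eqref{eq:game} holds exactly with input zero. So all $s_v$ vanish by \ref{G3}, and $\pi x=0$. By \ref{F2}, $d\le m$.
\end{proof}

\begin{remark}
In the error bound for symmetric cones, $d$ can be replaced by the distance $d_{\mathrm{PPS}}\le d$ to the partial polyhedral Slater condition \cite[Proposition 38]{Lourenco}. Here $\gamma<2^{1-d}$ forces $d_{\mathrm{PPS}}=d$. So this refinement does not affect these instances, which include those of Theorem~\ref{thm:hard}.
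\end{remark}

\subsection{Example 2: large singularity degree and rates close to $k^{-1/2}$}
Take integers $1\le m<n$ and parameters $s_1,\dots,s_n$, and put $s_0=0$. The instance consists of the $n$ constraints
\begin{equation}\label{eq:ex2}
[s_{j-1},s_{j+1},s_j]\quad(1\le j\le n-1),\qquad[s_m,1,s_n].
\end{equation}
They force $s_1,\dots,s_n$ to vanish one after another.

\begin{proposition}\label{prop:ex2}
This instance has $d=m+2$ and $\gamma=(n-m)/(2n-m)$. Its worst-case rate is $\Theta(k^{-(n-m)/(2n)})$.
\end{proposition}

\begin{proof}
The first $n-1$ constraints are \eqref{eq:game} for $W_n$ with input $s_n$. Put $\gamma_0=(n-m)/(2n-m)$. For an $\eps$-solution with $0<\eps\le1$, let $M=\max\{|s_n|,\eps\}$. By \ref{G1} and the last constraint, $|s_j|\le cM$ for all $j$ and
\[
M^2\le c\,M^{m/n}\eps^{1-m/n}.
\]
So $M\le c\,\eps^{\gamma_0}$. Conversely, take $s_n=\eps^{\gamma_0}$ and the other parameters from \ref{G2}. Then $s_m=s_n^2$, so this is an $\eps$-solution. Hence $\gamma=\gamma_0$, and \ref{R3} gives the rate.

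By \eqref{eq:rule}, $s_m=0$ on $L_m$ and $s_n=0$ on $L_{m+1}$. The condition $\pi x\in P$ forces $s_1=\dots=s_{n-1}=0$. So $\pi L_{m+1}\cap P=\{0\}$, and $d\le m+2$ by \ref{F2}.

For the reverse inequality, define faces $G_0=K\supseteq G_1\supseteq\dots\supseteq G_m$ as follows. The $j$th factor of $G_l$ is $\{0\}$ for $j<l$, the ray $\R_+\diag(0,1)$ for $j=l$, and the whole cone for $j>l$. We claim that $\Phi(G_l)\supseteq G_{l+1}$ for $l<m$.

Let $y$ be a certificate for $G_l$. Then $y^j\succeq0$ for $j>l$, and $\langle y,z\rangle=0$ gives $y^n=\diag(\lambda,0)$ with $\lambda\ge0$. For large $R$, pair $y$ with the point of $H$ given by
\[
s_j=0\quad(j\le l),\qquad s_j=R^{(j-l-1)^2}\quad(j>l).
\]
The blocks contribute as follows.
\begin{itemize}
\item Blocks $j\le l$ lie in the corresponding factors of $G_l$, so their contributions are nonnegative.
\item Block $l+1$ contributes $2y^{l+1}_{12}+Ry^{l+1}_{22}$. This is positive if $y^{l+1}_{22}>0$, and zero otherwise.
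\item Blocks $l+2\le j\le n-1$ are positive definite, because $s_{j-1}s_{j+1}=R^2s_j^2$. Their contributions are positive unless $y^j=0$.
\item Block $n$ contributes $\lambda s_m$, where $s_m>0$.
\end{itemize}
The total is zero. Hence $y^{l+1}_{22}=0$ and $y^j=0$ for $j\ge l+2$. Thus $y$ vanishes on $G_{l+1}$, which proves the claim.

Since $\Phi$ preserves inclusions, $F_m\supseteq G_m$. The direction $x\in L$ with $s_n=1$ and all other parameters zero lies in $\spn G_m$, and $\pi x\in P\setminus\{0\}$. By \ref{F2}, $F_{m+1}\ne F_*$, so $d\ge m+2$.
\end{proof}

For $(m,n)=(1,2)$, this is an instance with two cones, singularity degree three, and worst-case rate $\Theta(k^{-1/4})$.

\subsection{Proof of Theorem~\ref{thm:range} for second-order cones}
It remains to realize the listed pairs. A subspace meeting the interior of $\mathcal{K}_3$ gives $(0,1)$. The single constraints $[0,0,t]$ and $[0,1,t]$ give $(1,1)$ and $(1,1/2)$. The pair of constraints $[0,1,t]$, $[t,1,0]$ has $\gamma=1/2$. Its direction $t=1$ satisfies $\pi x\in P\setminus\{0\}$, while $L_1=\{0\}$. So $d=2$ by \ref{F2}.

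Now let $d\ge2$ and let $\gamma\in[2^{-d},1/2)$ be rational. Choose $m\in\{2,\dots,d\}$ with $2^{-m}\le\gamma<2^{1-m}$. Choose a walk $W_n$ and a start vertex with $\val(o)=2^m\gamma-1\in[0,1)$. Proposition~\ref{prop:ex1} with $p=1$ realizes $(m,\gamma)$.

If $m<d$, take the direct product of this instance with \eqref{eq:ex2} for the integers $d-2$ and $n'$. Choose $n'$ so large that the exponent of the second instance exceeds $\gamma$. The exponent of a direct product is the smaller of the two exponents. Its singularity degree is the larger of the two degrees. Indeed, the two parts of a certificate have nonnegative inner products with the corresponding parts of $z$, and these sum to zero. So each part is a certificate for its own instance, and $\Phi$ acts on the two factors separately. The product therefore realizes $(d,\gamma)$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
Add two average vertices to the game: a vertex $o_1$ with successors $o$ and $o_2$, and a vertex $o_2$ with successors $o_1$ and lose. The new game is stopping, and $\val(o_1)=2\beta/3<1$. Apply Proposition~\ref{prop:ex1} with start vertex $o_1$, $m=d$ and $p=\min\{2,d-1\}$. Then $\theta=1/2+\beta/3$ for $d=2$, and $\theta=\max\{1/2,1/4+\beta/2\}$ for $d\ge3$. These give the stated values of $\gamma$. There are at most two constraints per vertex and at most $d+3$ others, all with bounded integer coefficients.

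Finally, let $d\ge3$ and $\beta>0$. On $T_1$ the constraints indexed by $\cZ$ hold exactly. So $s_{o_1}=0$ by \ref{G3}, and hence $b_1=0$. The definition of $T_j$ now gives $b_j=0$ on $T_j$ for all $j\le d$. It also gives $a_1=0$ on $T_2$ and $a_2=0$ on $T_3$. By \ref{G3}, all $s_v$ vanish on $T_3$. Thus $T_d=\{0\}=L_*$. \qed

\appendix

\section{Proofs of Lemmas~\ref{lem:res} and~\ref{lem:fr}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:res}}
The map $\pi$ is nonexpansive, $\pi z=0$ and $\pi K=P$. This gives the left inequality of \eqref{eq:res}. Take $x$ so small that $z^i+x^i\in K^i$ for $i\notin\cB\cup\cZ$, and the $w$-component of $z^i+x^i$ is at least $\|z^i\|/2$ for $i\in\cB$. If $\pi x-\sigma(x)+\zeta\in P$, then $z+x+\pi^T\zeta\in K$ by \eqref{eq:coord}. Since $\|\pi^T\zeta\|=\|\zeta\|$, the right inequality follows.

For $v=P_K(z+x)$, \eqref{eq:coord} gives $\|Y_iv\|^2\le c\,\ell_i(v)$. The quantities $Y_iv$ and $\ell_i(v)$ differ from $Y_ix$ and $\ell_i(x)$ by at most $f(x)$. This proves \eqref{eq:Y}.

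\subsection{Proof of \ref{F1}}
The functional vanishes at $z$ and on $L\cap\spn F$. So it equals $y+y'$ with $y\in L^\perp$ and $y'\in F^\perp$. On $F$ it agrees with $y$. Hence $y$ is a certificate for $F$, and the functional vanishes on $\Phi(F)$.

\subsection{Proof of \ref{F2}}
Suppose that the subspace $\pi(L\cap\spn F)$ meets the closed pointed cone $P$ only at $0$. By separation, some linear functional $\eta$ vanishes on this subspace and is positive on $P\setminus\{0\}$. By \ref{F1}, $\eta\circ\pi$ vanishes on $\Phi(F)$. So $\Phi(F)\subseteq K\cap\ker\pi=F_*$. The reverse inclusion always holds.

Conversely, let $y$ be a certificate with $F\cap y^\perp=F_*$. Let $x\in L\cap\spn F$ satisfy $\pi x\in P$. If $F^i=F_*^i$, then block $i$ contributes nothing to $\pi x$ or to $\langle y,x\rangle$. If $F^i\ne F^i_*$ and $i\in\cB$, then $F^i=K^i$ and $y^i$ is a positive multiple of $\hat z^i$. So $\langle y^i,x^i\rangle$ is a positive multiple of $\ell_i(x)\ge0$. If $i\in\cZ$, then $x^i\in K^i\cap\spn F^i=F^i$, so $\langle y^i,x^i\rangle>0$ unless $x^i=0$. Since $\langle y,x\rangle=0$, we conclude that $\pi x=0$.

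\subsection{Proof of \ref{F3}}
Let $\Phi(F)=F\cap y^\perp$ for a certificate $y$. For small $x\in L$, put $v=P_F(z+x)$ and $\eps=\dist(z+x,F)$. Then $0\le\langle y^i,v^i\rangle\le\langle y,v\rangle\le\|y\|\eps$ for every $i$.

If the $i$th factor is reduced to $\{0\}$, this gives $\|v^i\|\le c\eps$. The only other possible change is from $K^i$ to a boundary ray $\R_+\hat y^i$. In that case, \eqref{eq:coord} with $e=\hat y^i/\|y^i\|$ shows that $v^i$ is within $c\sqrt\eps$ of the ray. Thus $\dist(z+x,\Phi(F))\le c\sqrt\eps$, and the bound is $c\eps$ if no change of the second kind occurs.

Each factor undergoes a change of the second kind at most once. So $\dist(z+x,F_j)\le cf(x)^{2^{-\min\{j,r\}}}$. Finally, $\dist(x,L_j)\le c\dist(x,\spn F_j)$ for $x\in L$, because both sides are seminorms on $L$ with the same kernel.

\section{Proof of Lemma~\ref{lem:rate}}\label{app:B}

We use two facts from semialgebraic geometry \cite{BCR}. A positive semialgebraic function of $\tau>0$ is $\Theta(\tau^q)$ as $\tau\to0$ for some rational $q$. Every point in the closure of a semialgebraic set is the limit of a continuous semialgebraic curve in that set (curve selection).

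\subsection{Existence of $\gamma$, \ref{R1} and \ref{R2}}
Put $N=L\cap L_*^\perp$. Since $z\in\ri F_*$, there is $R>0$ such that $f(s)=0$ for all $s\in L_*$ with $\|s\|\le2R$. Convexity of $f$ gives
\begin{equation}\label{eq:shift}
2f(x/2)\le f(s+x)\le\tfrac12f(2x)\qquad(x\in N,\ s\in L_*,\ \|s\|\le R).
\end{equation}
If $N=\{0\}$, then $\gamma=1$. Otherwise, $\min\{f(x):x\in N,\ \|x\|=\tau\}$ is a positive semialgebraic function of $\tau$ and is at most $\tau$. So it is $\Theta(\tau^q)$ for a rational $q\ge1$. By \eqref{eq:shift}, $\gamma=1/q$ is the largest admissible exponent, and \ref{R2} holds.

Since $f(\lambda x)\le\lambda f(x)$ for $0\le\lambda\le1$, the estimate $\delta\le cf^\gamma$ extends to every bounded subset of $L$. Let $u=z+x$ range over a bounded subset of $H$, and let $u'$ be its projection onto $z+L_*$. On $\spn F_*$, the distances to $F_*$ and to $K$ coincide. So $\eps:=\dist(u',F_*)\le f(x)+\delta(x)$. Since $z\in\ri F_*$, we have $u'+c\eps z\in F_*$ for a suitable $c$. The point $(u'+c\eps z)/(1+c\eps)$ lies in $H\cap K$ and within $O(\eps)$ of $u'$. This proves \eqref{eq:holder}. No larger exponent in $(0,1]$ is possible, because $\dist(u,H\cap K)\ge\delta(x)$.

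\subsection{Proof of \ref{R3}}
Write one APM step as $\mathcal{A}x=P_H(P_K(z+x))-z$ for $x\in L$. The map $\mathcal{A}$ is nonexpansive. The Pythagorean identity for $P_H$ and the projection inequality for $P_K$ give
\begin{align}
\|\mathcal{A}x-x\|^2&\le f(x)^2-f(\mathcal{A}x)^2,\label{eq:step}\\
\|\mathcal{A}x-s\|^2&\le\|x-s\|^2-f(x)^2\qquad\text{if }f(s)=0.\label{eq:fejer}
\end{align}
By \eqref{eq:fejer} and \eqref{eq:holder}, the numbers $\Delta_k=\dist(u_k,H\cap K)$ satisfy $\Delta_{k+1}^2\le\Delta_k^2-c\Delta_k^{2/\gamma}$ and $\|u_k-u_\infty\|\le2\Delta_k$. This gives the upper bounds, as in \cite{BLY,DLW}.

Let $q=1/\gamma>1$. We construct a sequence attaining the bound. By \eqref{eq:fejer}, the ball $\|x\|\le R$ is invariant under $\mathcal{A}$, and $\delta(\mathcal{A}x)\le\delta(x)$ on it. By \eqref{eq:step}, $f$ is nonincreasing along APM sequences. Summing \eqref{eq:step} and \eqref{eq:fejer} yields
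\begin{equation}\label{eq:nstep}
\|\mathcal{A}^n\xi-\xi\|\le\sqrt n\,f(\xi)\ \ (\xi\in L),\qquad
\sqrt n\,f(\mathcal{A}^nx)\le\delta(x)\ \ (\|x\|\le R).
\end{equation}

Call a unit vector $e\in N$ \emph{slow} if there is a curve $g(\tau)\in N$ with $\|g(\tau)\|=\tau$, $g(\tau)/\tau\to e$ and $f(g(\tau))=O(\tau^q)$ as $\tau\to0$. Suppose that nonzero $x_n\in N$ tend to $0$ and satisfy $f(x_n)\le A\|x_n\|^q$. Then every cluster point of $x_n/\|x_n\|$ is slow. To see this, apply curve selection to
\[
\{(\tau,e)\in\R\times N:\ \tau>0,\ \|e\|=1,\ f(\tau e)\le A\tau^q\}
\]
and parametrize the curve by $\tau$. By \ref{R2}, slow vectors exist. Choose finitely many of them such that every slow vector is within $1/16$ of a chosen one. Let $g_1,\dots,g_J$ be their curves. Choose $A_0>0$ with $f(g_j(2\tau))\le2A_0\tau^q$ for all $j$ and all small $\tau$.

Put $A=6\cdot2^qA_0$. Call $x\in L$ \emph{good} if $\|x\|\le R$, $0<\delta(x)\le\tau_0$ and $f(x)\le A\delta(x)^q$, where $\tau_0>0$ is small. Write a good point as $x=s+x'$ with $s\in L_*$ and $x'\in N$, and put $\tau=\|x'\|$. By \eqref{eq:shift}, $f(x'/2)\le A\tau^q/2$. Hence the distance from $x'/\tau$ to the set of slow vectors tends to zero with $\tau_0$, uniformly over good points. So if $\tau_0$ is small enough, some $\xi=s+g_j(2\tau)/2$ satisfies
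\[
\|\xi-x\|\le\tau/8,\qquad f(\xi)\le A_0\tau^q,
\]
where the second inequality uses \eqref{eq:shift}. For small $\tau_0$ there is also an integer $n\ge1$ with
\begin{equation}\label{eq:n}
\tau^{1-q}/(6A_0)\le\sqrt n\le\tau^{1-q}/(4A_0).
\end{equation}
Nonexpansiveness and \eqref{eq:nstep} give $\|\mathcal{A}^nx-x\|\le2\|\xi-x\|+\sqrt nf(\xi)\le\tau/2$. Therefore
\[
\delta(\mathcal{A}^nx)\ge\tau/2,\qquad
f(\mathcal{A}^nx)\le\tau/\sqrt n\le6A_0\tau^q\le A\,\delta(\mathcal{A}^nx)^q.
\]
Thus $\mathcal{A}^nx$ is good again.

Start from $x_0=g_1(2\tau)/2$, which is good for small $\tau$. We obtain times $0=k_0<k_1<\cdots$ at which $x_k=\mathcal{A}^kx_0$ is good. Let $k_j\le k\le k_{j+1}$ with $j\ge1$, and put $\tau'=\delta(x_{k_{j-1}})$. Then $\delta(x_k)\ge\tau'/4$. Also $k\ge k_j-k_{j-1}\ge(\tau')^{2-2q}/(36A_0^2)$ by \eqref{eq:n}. Hence
\[
\|u_k-u_\infty\|\ge\delta(x_k)\ge\tfrac14(36A_0^2k)^{-1/(2q-2)}.
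\]
Since $1/(2q-2)=\gamma/(2-2\gamma)$, the proof is complete.

\section{Proof of Theorem~\ref{thm:range} for the positive semidefinite cone}\label{app:C}

Let $K=\mathbb{S}^n_+$, with the Frobenius norm. In a suitable orthonormal basis, $z=\diag(\Lambda,0)$ with $\Lambda\succ0$. Define $\pi$ and $\sigma$ by
\[
x=\begin{bmatrix}W&Y\\ Y^T&\pi x\end{bmatrix},\qquad\sigma(x)=2Y^T\Lambda^{-1}Y,
\]
and let $P$ be the positive semidefinite cone of the lower right block. Again $\pi K=P$ and $K\cap\ker\pi=F_*$. The distances to $F_*$ and $K$ again coincide on $\spn F_*$. For small $x$ we have $\Lambda+W\succeq\Lambda/2$, so the Schur complement gives \eqref{eq:res}.

Consequently, the proofs of Lemma~\ref{lem:rate}, of \ref{F1} and of the ``if'' part of \ref{F2} apply unchanged. So do the proofs of Proposition~\ref{prop:lower}(1) for $m=1$ and of Proposition~\ref{prop:lower}(2). For part (3), only \eqref{eq:orth} needs checking. If $\eta\in P\cap(\pi L)^\perp$, then $\diag(0,\eta)$ is a certificate for $K$. So $x\,\diag(0,\eta)=0$ for every $x\in\spn F_1$. This gives $Y\eta=0$ and hence \eqref{eq:orth}. Together with Sturm's bound $\gamma\ge2^{-d}$ \cite{Sturm}, this shows that only the listed pairs occur.

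To realize them, embed an instance with $r$ blocks of size $2\times2$ block-diagonally in $\mathbb{S}^{2r}$. This preserves $f$ and the feasible set, and hence $\gamma$. For a subspace $U$, let $\mathbb{S}_+(U)$ denote the positive semidefinite matrices with range in $U$. To a face $F=\prod_i\mathbb{S}_+(U_i)$ of the product, associate the face $\widetilde F=\mathbb{S}_+(\bigoplus_iU_i)$ of $\mathbb{S}^{2r}_+$. The two minimal faces correspond under this map.

A certificate $y$ for $F$ is a certificate for $\widetilde F$, and $\widetilde F\cap y^\perp$ corresponds to $F\cap y^\perp$. Conversely, a certificate for $\widetilde F$ defines a positive semidefinite quadratic form on $\bigoplus_iU_i$, and its block-diagonal part is a certificate for $F$. Write $\Phi(F)=\prod_i\mathbb{S}_+(U_i')$. The form vanishes on each $U_i'$, and therefore on their sum. Thus $\Phi(\widetilde F)=\widetilde{\Phi(F)}$, and the embedding preserves $d$. \qed

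\begin{thebibliography}{99}

\bibitem{AGS} X. Allamigeon, S. Gaubert and M. Skomra, Solving generic nonarchimedean semidefinite programs using stochastic game algorithms, \emph{J. Symbolic Comput.} 85 (2018), 25--54.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BLS} M. Bodirsky, G. Loho and M. Skomra, Reducing stochastic games to semidefinite programming, in \emph{Proceedings of ICALP 2025}.

\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem{BLY} J. M. Borwein, G. Li and L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, \emph{SIAM J. Optim.} 24 (2014), 498--527.

\bibitem{Condon} A. Condon, The complexity of stochastic games, \emph{Inform. and Comput.} 96 (1992), 203--224.

\bibitem{DLW} D. Drusvyatskiy, G. Li and H. Wolkowicz, A note on alternating projections for ill-posed semidefinite feasibility problems, \emph{Math. Program.} 162 (2017), 537--548.

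\bibitem{Hoffman} A. J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.

\bibitem{Lourenco} B. F. Louren\c{c}o, Amenable cones: error bounds without constraint qualifications, \emph{Math. Program.} 186 (2021), 1--48.

\bibitem{OSW} H. Ochiai, Y. Sekiguchi and H. Waki, Convergence rate of alternating projection method for the intersection of an affine subspace and the second-order cone, arXiv:2401.02084.

\bibitem{OSW2} H. Ochiai, Y. Sekiguchi and H. Waki, Analytic formulas for alternating projection sequences for the positive semidefinite cone and an application to convergence analysis, arXiv:2401.15276.

\bibitem{Pataki} G. Pataki, Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors, arXiv:2607.12942.

\bibitem{SWW} S. Sremac, H. J. Woerdeman and H. Wolkowicz, Error bounds and singularity degree in semidefinite programming, \emph{SIAM J. Optim.} 31 (2021), 812--836.

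\bibitem{Sturm} J. F. Sturm, Error bounds for linear matrix inequalities, \emph{SIAM J. Optim.} 10 (2000), 1228--1248.

\bibitem{Wang} J. Wang, Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation, arXiv:2206.05924.

\bibitem{WP} T. Wang and J.-S. Pang, Global error bounds for convex quadratic inequality systems, \emph{Optimization} 31 (1994), 1--12.

\end{thebibliography}

\end{document}
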